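# Behavior-Consistent Reinforcement Learning with Approximation Error: Two Square-Root Laws for Markov Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior-consistent reinforcement learning (RL) asks that independent training runs, sharing neither data nor a seed, return nearly the same Markov policy. We determine the worst-case price of this requirement over a horizon $H$, given a black-box learner that is accurate on the states visited by any specified Markov policy. Suppose the learner fits the optimal $Q$-function within $\eta\le H^{-1/2}$, with sufficiently small failure probability. A greedy policy then loses $O(H\eta)$ in return. We prove that, with two actions and all parameters and costs polynomial in $H$, the best consistent algorithm loses $\widetilde\Theta(H^{3/2}\eta)$. An ensemble of Boltzmann policies attains this bound, and extends to continuous actions under a volume condition. If the learner returns only near-optimal actions, consistency is still achievable, and its optimal black-box overhead with two actions is $2^{\Theta(\sqrt H)}$. Both algorithms make the expected cross-run KL divergence arbitrarily small at every state. Both lower bounds hold even when only a small constant average divergence is required, in environments where ordinary RL and shared-seed replicable RL are easy.

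## 1 Introduction

Two runs of one reinforcement learning (RL) algorithm often reach similar returns with visibly different policies. This makes it hard to tell whether a change to a reward function or a codebase had any effect. Hussing et al. (2026) turned the issue into an objective, *behavior-consistent RL*: independent runs should output policies that have high return and are close in KL divergence. Their method, QED, raises the entropy temperature where two critics disagree. It greatly reduces divergence in experiments. However, the lowest divergences cost return, and consistency over long horizons is left open.

Their theory does not say whether this cost can be avoided. It concerns two exact value iterations that share a temperature. Real runs share nothing, and the critic of each run is accurate only approximately, and only on the states that run visits.

In regression, approximation error is no obstacle to agreement. Averaging $m$ independent fits divides their expected squared disagreement by $m$ and does not increase their error. In RL, the averaged policy may lead to states on which none of its members was trained.

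We show that this difference cannot be engineered away: **in the worst case, consistent Markov policies pay a price in return that no polynomial amount of data removes.** An algorithm cannot distinguish very similar environments, so a consistent algorithm must change its policy gradually as the environment changes. We build a one-parameter family in which each stage of an episode must switch behavior twice whenever the previous stage switches once. The near-optimal policies then lie along an exponentially long path, which a consistent algorithm must follow from end to end.

**Our contributions are:**

1. We give consistent algorithms for independent runs on arbitrary state spaces. With critics of on-policy error $\eta$, a temperature of about $\eta\sqrt H$ suffices, for finite actions or for continuous actions under a volume condition (Theorem 4.1).
2. With finitely many actions and no critic, we make any RL algorithm consistent at a cost subexponential in $H$. The algorithm must be sufficiently accurate when started from the states reached by any Markov policy (Theorem 5.1).
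3. We prove lower bounds against every algorithm that outputs Markov policies, including every temperature schedule (Theorem 6.1). With two actions, they match the first result up to logarithmic factors and the second up to the constant in the exponent (Corollary 6.2).

## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with horizon $H\ge2$, standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, and rewards in $[0,1]$. We assume that all functions are measurable and that maxima over actions are attained.

As in Hussing et al. (2026), a *policy* is Markov: it is a sequence of rules $\pi_h:\mathcal S\to\Delta(\mathcal A)$. We write $P^\pi$ for its trajectory law, $d_h^\pi$ for its state distribution at step $h$, and $J(\pi)$ for its expected return. Let $g_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The performance difference lemma (Kakade and Langford, 2002) gives
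$$\mathrm{Loss}(\pi)\doteq J(\pi^\star)-J(\pi)=\sum_{h=1}^H\mathbb E^\pi[g_h(s_h,a_h)].$$

**Boltzmann policies.** Fix a reference probability measure $\pi_0$ on $\mathcal A$ and a temperature $\alpha>0$. For $f:\mathcal A\to\mathbb R$, let $\mathrm{Bol}(f)$ be the distribution with density proportional to $e^{f/\alpha}$ with respect to $\pi_0$.

**Behavior consistency.** Let $\pi,\pi',\pi''$ be the outputs of three independent runs. The episodic form of the criterion of Hussing et al. (2026) is
$$\mathcal V\doteq\mathbb E\Big[\frac1H\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi''}}\mathrm{KL}\big(\pi_h(s)\,\|\,\pi_h'(s)\big)\Big].$$
Our lower bounds use $\mathcal V$. Our upper bounds control the larger quantity
$$\mathcal V_\infty\doteq\sup_{h,s}\ \mathbb E\,\mathrm{KL}\big(\pi_h(s)\,\|\,\pi_h'(s)\big).$$
This also controls whole episodes. For the pointwise mean policy $\bar\pi=\mathbb E\pi$, convexity and the chain rule give $\mathbb E\,\mathrm{KL}(P^{\bar\pi}\|P^{\pi'})\le H\mathcal V_\infty$. Pinsker's inequality and the triangle inequality then give $\mathbb E\,\mathrm{TV}(P^\pi,P^{\pi'})\le\sqrt{2H\mathcal V_\infty}$.

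## 3 Behavior-consistent RL with approximate learners

A function approximator can be trusted on the distribution it was trained on. We assume this and nothing about its architecture or its behavior elsewhere.

**Definition 3.1 (Approximate learners).** A *learner* receives a step $h$ and a Markov roll-in policy $\pi_{<h}$. Each call uses fresh data and randomness. Below, $s\sim d_h^\pi$ is independent of the call, and $\delta\in(0,1)$.

- An *$(\eta,\delta)$-critic learner* returns $Q:\mathcal S\times\mathcal A\to[0,H]$ such that $\Pr\big(\|Q(s,\cdot)-Q_h^\star(s,\cdot)\|_\infty>\eta\big)\le\delta$.
- A *$\delta$-actor learner* returns $q:\mathcal S\to\Delta(\mathcal A)$ such that $\mathbb E[g_h(s,a)]\le\delta$ for $a\sim q(s)$.

The guarantee must hold for every $h$ and every Markov roll-in. We write $L\doteq\log(1/\delta)$.

Any RL algorithm with expected suboptimality $\delta$ from the start distributions $d_h^\pi$ is a $\delta$-actor learner: keep its first decision rule.

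An *algorithm with budget $n$* knows $H$, $\mathcal S$, $\mathcal A$ and the learner's parameters. It may call the learner and play episodes of its own. After at most $n$ calls and episodes in total, it outputs a Markov policy.

Without consistency, $H$ calls are enough. Forward training (Ross and Bagnell, 2010) fits step $h$ on the states reached by the rules already chosen. Its expected loss is at most $H\delta$ with an actor learner. Acting greedily with a critic learner gives
$$\mathbb E\,\mathrm{Loss}\le2H\eta+H^2\delta.\tag{1}$$
We measure the price of consistency against these baselines.

## 4 High-temperature ensembles of critics

Averaging many critics makes runs agree. The difficulty is to keep the averaged policy on states where the critics are accurate. We choose a temperature high enough that all accurate critics induce overlapping trajectory laws, and an average that ignores a minority of inaccurate critics.

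**The ensemble.** Let $m$ be a multiple of four.

1. Independently for $i=1,\dots,m$, and for $h=1,\dots,H$ in order, obtain $Q_h^i$ from the learner with roll-in $\pi^i_{<h}$. Set $\pi_h^i(s)=\mathrm{Bol}(Q_h^i(s,\cdot))$.
2. Let $\bar Q_h(s,a)$ be the interquartile mean of $Q_h^1(s,a),\dots,Q_h^m(s,a)$, that is, the average of the middle $m/2$ values.
3. Output $\pi_h(s)=\mathrm{Bol}(\bar Q_h(s,\cdot))$.

We need near-optimal actions to have some volume:
$$\pi_0\{a:g_h(s,a)\le\eta\}\ge e^{-D}\quad\text{for all }h,s.\tag{2}$$
With uniform $\pi_0$, this holds with $D=\log|\mathcal A|$ for finite actions. For $\mathcal A=[0,1]^d$, it holds with $D=d\log(\lambda/\eta)$ if $Q_h^\star(s,\cdot)$ is $\lambda$-Lipschitz in the maximum norm and $\lambda\ge\eta$.

**Theorem 4.1 (Consistency from an approximate critic).** *Suppose an $(\eta,\delta)$-critic learner is given, with $\eta>0$, and (2) holds. Fix $\kappa>0$, and take $\alpha=\eta\sqrt{8H/L}$ and $m\ge HL/(4\eta^2\kappa)$. The ensemble makes $mH$ calls and satisfies*
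$$\mathcal V_\infty\le\kappa,\qquad \mathbb E\,\mathrm{Loss}\le H\eta\Big(3+D\sqrt{8H/L}\Big)+4H^{3/2}\delta^{1/4}.$$

*Proof Sketch* (full proof in Appendix A.1): One member moves the interquartile mean by at most $2H/m$, which gives consistency. Two accurate critics induce action laws at Rényi divergence $O(\eta^2/\alpha^2)$. Over an episode these add up to $O(L)$, so events that are rare for a member remain rare for the ensemble. The ensemble is inaccurate only where more than a quarter of its members are. ∎

The loss bound does not depend on $\kappa$. Once the temperature has been paid for, further consistency costs only more members.

## 5 Behavior consistency without a critic

An actor learner does not reveal which other actions are nearly as good as the one it picks, so there is no Boltzmann policy to form. Instead, we train one block of steps at a time and average between blocks. Earlier blocks have been averaged more often, so nearly all remaining variation lies in the last few blocks. A small amount of random exploration covers that variation.

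Let $2\le A=|\mathcal A|<\infty$. For $p\in\Delta(\mathcal A)$, define
$$\psi(p)_a\propto\Big(p_a-\frac1{2A}\Big)_+,\qquad\psi_\gamma(p)_a=(1-\gamma)\psi(p)_a+\frac\gamma A .$$
Split the horizon into $K=\lceil H/k\rceil$ consecutive blocks of at most $k$ steps. The procedure $\mathrm{Train}(j)$ returns rules $q_h$ for the first $j$ blocks.

1. If $j>1$, run $\mathrm{Train}(j-1)$ independently $A^7$ times. Average the outputs pointwise to obtain $q_h$ on the first $j-1$ blocks.
2. Define a roll-in by $\sigma_h=\psi_{A^{-(j-i)}}(q_h)$ on each block $i<j$, and by uniform actions on block $j$.
3. For each $h$ in block $j$, obtain $q_h$ from the learner with roll-in $\sigma_{<h}$.

The algorithm averages $m$ independent outputs of $\mathrm{Train}(K)$ and applies $\psi_\gamma$ at every state.

**Theorem 5.1 (Consistency from an approximate actor).** *Fix $k\in\{1,\dots,H\}$ and $\varepsilon,\kappa\in(0,1]$. Suppose a $\delta$-actor learner is given with $\delta\le\varepsilon A^{-71k}/(8H)$. Take $\gamma=\varepsilon/(4H^2)$ and $m=\lceil128A^2H^4/(\varepsilon^2\kappa)\rceil$. The algorithm makes at most $2mkA^{7H/k}$ calls and satisfies*
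$$\mathcal V_\infty\le\kappa,\qquad\mathbb E\,\mathrm{Loss}\le\varepsilon.$$

*Proof Sketch* (full proof in Appendix A.2): All runs approach the nonrandom policy $\pi^\circ=\psi(\mathbb Eq)$. The errors of earlier blocks decay geometrically. Consequently, for each fixed path, most roll-ins give it at least an $A^{-O(k)}$ fraction of its likelihood under $\pi^\circ$. An action survives the threshold in $\psi$ only if the learner chooses it often, hence also on some of these roll-ins. The learner's guarantee therefore transfers to $\pi^\circ$. ∎

With $k=\lceil\sqrt H\rceil$ and fixed $\varepsilon,\kappa$, both the number of calls and the required $1/\delta$ are $A^{O(\sqrt H)}$.

## 6 The price of behavior consistency

### 6.1 An environment that amplifies disagreement

**Example setup:** The actions are $0$ and $1$. The initial state is a block of $k$ coin flips with unknown bias $x$, and the agent's actions form further blocks of length $k$. The preferred action in a block depends on the fraction of ones in the previous block. It is $1$ if that fraction is near $1/2$, and $0$ if it is near $0$ or $1$. States are encoded so that the agent cannot learn to read this fraction from them.

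**Why learning is easy:** Under a policy that cannot read the state, each fraction concentrates around its mean. A single episode therefore predicts all rewards accurately.

**Why consistency is hard:** As $x$ moves from $0$ to $1$, the second block must move from zeros to ones and back. A consistent algorithm must make these moves gradually. The third block then makes four moves, the fourth makes eight, and so on.

### 6.2 Main lower bound

**Theorem 6.1 (Lower bounds for all algorithms).** *There is an absolute constant $c>0$ such that the following holds. Let $\delta\le1/H$, $n\ge1$ and $\ell\doteq\log(nH)\le cH/L$. Consider any algorithm with budget $n$.*

*(a) For every $\eta>0$, there are a finite two-action MDP and an $(\eta,\delta)$-critic learner for which*
$$\mathcal V>\frac1{200}\qquad\text{or}\qquad\mathbb E\,\mathrm{Loss}\ge c\min\Big\{\frac H\ell,\ \frac{\eta H^{3/2}}{\ell^{3/2}\sqrt L}\Big\}.$$

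*(b) There are a finite two-action MDP and a $\delta$-actor learner for which $\mathcal V>1/200$ or $\mathbb E\,\mathrm{Loss}\ge cH/\ell$.*

*Proof Sketch* (full proof in Appendix A.3): With $T$ blocks as above, the near-optimal policies that the algorithm can construct lie along a path with about $2^{T+2}$ positions. We add blocks that force the policy to play an error-correcting encoding of its position. Policies at nonadjacent positions then have constant average KL divergence, so a consistent algorithm concentrates near one position. That position barely moves when $x$ changes by $1/(2nk)$, yet it must traverse the whole path. Hence $nk=\Omega(2^T)$. ∎

The learner in this proof plays one episode per call and returns a state-independent answer. To meet Definition 3.1 on roll-ins that can decode the state, we let it return exact answers on those. With probability at least $0.99$, the algorithm never produces such a roll-in.

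**Corollary 6.2 (Two square-root laws).** *Consider two-action MDPs, in the worst case over MDPs and learners, as $H\to\infty$.*

*(a) Let $\eta\le H^{-1/2}$, $\delta\le\eta^4/H^2$ and $\kappa\le1/200$, with $1/\eta$, $1/\delta$ and $1/\kappa$ polynomially bounded in $H$. With an $(\eta,\delta)$-critic learner and any sufficiently large polynomial budget, the least expected loss subject to $\mathcal V\le\kappa$ is $\widetilde\Theta(H^{3/2}\eta)$. Without the constraint, it is at most $3H\eta$.*

*(b) Among algorithms that achieve $\mathbb E\,\mathrm{Loss}\le1$ and $\mathcal V\le1/200$ with every $\delta$-actor learner, the least possible value of $\max\{n,1/\delta\}$ is $2^{\Theta(\sqrt H)}$.*

*Proof.* In (a), $L$ and $\ell$ are $\Theta(\log H)$, and $H^{3/2}\delta^{1/4}\le H\eta$. Apply Theorem 4.1, Theorem 6.1(a) and (1).

The upper bound in (b) is Theorem 5.1 with $k=\lceil\sqrt H\rceil$. For the lower bound, we may assume $\delta\ge e^{-\sqrt H}$. The algorithm must then succeed with every $e^{-\sqrt H}$-actor learner. If $\ell\le c\sqrt H$, Theorem 6.1(b) forces a loss of at least $\sqrt H>1$. Hence $n>e^{c\sqrt H}/H$. ∎

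**A shared seed removes the difficulty:** In the hard environments, two runs can round their estimates of $x$ with a common random offset. They then output exactly the same near-optimal policy with high probability, after few episodes (Appendix A.4). Approximate agreement without a seed can therefore be much harder than exact agreement with one.

### 6.3 Limitations

The lower bounds are worst-case results for Markov policies. They do not cover policies that keep memory or a private random variable during an episode, and they make no claim about standard benchmarks. They also use the fact that the learner need only be accurate on Markov roll-ins. The price for learners that are accurate on every start distribution remains open. We have not determined the optimal dependence on $D$ or $A$, or the logarithmic factors in Corollary 6.2(a). Finally, Theorem 4.1 needs a known error bound and exact Boltzmann sampling, so it does not directly cover Gaussian actors.

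## 7 Related work

**Consistency and replicability in RL.** Hussing et al. (2026) introduced the criterion studied here and the idea of scaling the temperature with critic disagreement. Exact replicability with a shared seed (Impagliazzo et al., 2022) has been studied in tabular MDPs (Eaton et al., 2023; Karbasi et al., 2023; Hopkins et al., 2025b) and in linear MDPs (Eaton et al., 2025). The closest guarantee without a seed is the approximate replicability of Karbasi et al. (2023), for tabular MDPs with a generative model. There, $Q^\star$ can be estimated everywhere and to any accuracy. We allow an error floor and assume only on-policy accuracy.

**Agreement through averaging.** Averaging independent predictors goes back to bagging (Breiman, 1996). Hopkins et al. (2025a) combine averaging with shared randomness to make classifiers approximately replicable at polynomial overhead. Eaton et al. (2026) obtain agreement in regression with neither realizability nor a seed. Corollary 6.2 shows that no black-box analogue for Markov policies preserves accuracy at polynomial cost. The $\sqrt H$ scaling in Theorem 4.1 has the same source as advanced composition in differential privacy (Dwork et al., 2010).

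**Lower bounds under function approximation.** Misspecification is amplified by the square root of the feature dimension in linear bandits and RL (Du et al., 2020; Lattimore et al., 2020). Our amplification is in the horizon and is caused by consistency alone. The construction combines several known devices. Continuity arguments underlie earlier replicability lower bounds (Impagliazzo et al., 2022; Chase et al., 2023). Iterated folding maps produce exponentially many oscillations in networks (Telgarsky, 2016) and in optimal policies (Dong et al., 2020). Random encodings hide latent states in rich-observation lower bounds (Sekhari et al., 2021). Encoding a long path with an error-correcting code appears in Rubinstein (2016).

## 8 Conclusion

With approximate critics, the tradeoff between return and consistency is real in the worst case, and it grows as the square root of the horizon. A suitable temperature combined with a robust ensemble attains it up to logarithmic factors. With approximate actors alone, the same mechanism makes consistency cost $2^{\Theta(\sqrt H)}$. The lower bounds depend on policies having no memory, so a natural next question is whether a little randomness, held fixed through an episode, reduces these prices in general.

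## A Proofs

### A.1 Proof of Theorem 4.1

**Consistency.** Fix $h$ and $s$. Increasing one of $m$ numbers in $[0,H]$ decreases no order statistic and increases their total by at most $H$. So one member changes $\bar Q_h(s,a)$ by at most $2H/m$. Put
$$v(a)=\frac{\bar Q_h(s,a)-\mathbb E\bar Q_h(s,a)}\alpha .$$
The members are independent, so the moment generating function form of McDiarmid's inequality gives $\mathbb Ee^{2v(a)}\le\exp(2H^2/(m\alpha^2))$.

Let $\nu=\mathrm{Bol}(\mathbb E\bar Q_h(s,\cdot))$ and $\Lambda_v(t)=\log\int e^{tv}d\nu$. The output $\pi_h(s)$ has density $e^{v-\Lambda_v(1)}$ with respect to $\nu$. If $w$ is the analogue of $v$ in a second run, then
$$\mathrm{KL}(\pi_h(s)\|\pi'_h(s))=\int(v-w)\,d\pi_h(s)-\Lambda_v(1)+\Lambda_w(1).$$
The last two terms cancel in expectation. The integral of $w$ has mean zero, because $w$ is centered and independent of $\pi$. By convexity, $\int v\,d\pi_h(s)=\Lambda_v'(1)\le\Lambda_v(2)-\Lambda_v(1)$. Jensen's inequality gives $\mathbb E\Lambda_v(1)\ge0$ and $\mathbb E\Lambda_v(2)\le2H^2/(m\alpha^2)$. Hence
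$$\mathcal V_\infty\le\frac{2H^2}{m\alpha^2}=\frac{HL}{4m\eta^2}\le\kappa.$$

**Accurate critics cover each other.** Call a critic *accurate* at $(h,s)$ if it is within $\eta$ of $Q_h^\star(s,\cdot)$ in the supremum norm. Let $\sigma,\sigma'$ be Boltzmann policies of two critics that are accurate everywhere.

At a fixed state, $\sigma'$ is a tilt of $\sigma$ by $e^v$ for some $v$ with $|v|\le2\eta/\alpha$. The function $\Lambda(t)=\log\int e^{tv}d\sigma$ has $\Lambda(0)=0$ and $\Lambda''\le4\eta^2/\alpha^2$. Thus
$$\int\Big(\frac{d\sigma'}{d\sigma}\Big)^2d\sigma=e^{\Lambda(2)-2\Lambda(1)}\le e^{4\eta^2/\alpha^2}.$$
Conditioning step by step, the trajectory likelihood ratio has second moment at most $e^{4H\eta^2/\alpha^2}=\delta^{-1/2}$. By Cauchy–Schwarz, every event $E$ satisfies
$$P^{\sigma'}(E)\le\delta^{-1/4}\sqrt{P^\sigma(E)}.\tag{3}$$

**The ensemble rarely meets an inaccurate state.** Condition on all critics. Let $E_i$ be the event that a trajectory visits a pair $(h,s)$ where $Q^i$ is inaccurate. Define $E$ in the same way for $\bar Q$. If at most $m/4$ members are inaccurate at a pair, then $\bar Q$ is accurate there. Hence $1_E\le\frac4m\sum_i1_{E_i}$.

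Repair each of $Q^1,\dots,Q^m,\bar Q$ by replacing it with $Q^\star$ at the pairs where it is inaccurate. Call the resulting Boltzmann policies $\tilde\pi^1,\dots,\tilde\pi^m,\tilde\pi$. A policy and its repair agree until the first inaccurate pair is reached, so $P^\pi(E)=P^{\tilde\pi}(E)$ and $P^{\pi^i}(E_i)=P^{\tilde\pi^i}(E_i)$. By (3),
$$P^\pi(E)\le\frac4m\sum_iP^{\tilde\pi}(E_i)\le\frac{4\delta^{-1/4}}m\sum_i\sqrt{P^{\pi^i}(E_i)}.$$
The distribution $d_h^{\pi^i}$ depends only on the roll-in used to fit $Q_h^i$. Definition 3.1 and a union bound therefore give $\mathbb EP^{\pi^i}(E_i)\le H\delta$. By Jensen's inequality, $\mathbb EP^\pi(E)\le4\sqrt H\,\delta^{1/4}$.

**Loss.** Suppose $f=\bar Q_h(s,\cdot)$ is accurate. By (2),
$$\int f\,d\pi_h(s)=\alpha\log\int e^{f/\alpha}d\pi_0+\alpha\,\mathrm{KL}(\pi_h(s)\|\pi_0)\ge V_h^\star(s)-2\eta-\alpha D.$$
So the expected gap at this pair is at most $3\eta+\alpha D$. From the first inaccurate pair $(h,s)$ onward, the expected sum of gaps is $V_h^\star(s)-V_h^\pi(s)\le H$. Thus $\mathrm{Loss}(\pi)\le H(3\eta+\alpha D)+HP^\pi(E)$. Taking expectations completes the proof. ∎

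### A.2 Proof of Theorem 5.1

The number of calls made by $\mathrm{Train}(j)$ satisfies $C_j\le A^7C_{j-1}+k$ with $C_0=0$. Hence $C_K\le2kA^{7(K-1)}\le2kA^{7H/k}$.

**Two elementary bounds.** The normalizer of $\psi$ is at least $1/2$, so
$$\|\psi(p)-\psi(p')\|_1\le4\|p-p'\|_1.\tag{4}$$
If $\hat p$ is the average of $M$ i.i.d. probability vectors with mean $p$, then
$$\mathbb E\|\hat p-p\|_1^2\le A\,\mathbb E\|\hat p-p\|_2^2\le A/M.\tag{5}$$

**The target policy.** For $h$ in block $i$, let $\bar q_h$ be the pointwise mean of the rule produced in step 3 of $\mathrm{Train}(i)$. Put $\pi_h^\circ=\psi(\bar q_h)$.

Inside $\mathrm{Train}(j)$ with $r=j-i\ge1$, the rule $q_h$ averages $A^{7r}$ i.i.d. rules with mean $\bar q_h$. The roll-in satisfies both $\sigma_h\ge(1-A^{-r})\psi(q_h)$ and $\sigma_h\ge A^{-r-1}$. By (4), for every fixed $(s,a)$,
$$\frac{\pi_h^\circ(a|s)}{\sigma_h(a|s)}\le1+2A^{-r}+4A^{r+1}\|q_h(s)-\bar q_h(s)\|_1.$$
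By (5),
$$\mathbb E\log_+\frac{\pi_h^\circ(a|s)}{\sigma_h(a|s)}\le2A^{-r}+4A^{3/2-5r/2}\le6A^{-r}.\tag{6}$$

**The target is near-optimal.** Fix $h$ in block $j$, a path $\omega=(s_1,a_1,\dots,s_h)$ and an action $a$. For a policy $\pi$, write $\pi(\omega)=\prod_{t<h}\pi_t(a_t|s_t)$. We claim that the roll-in and rule in $\mathrm{Train}(j)$ satisfy
$$\pi^\circ(\omega)\,\pi_h^\circ(a|s_h)\le4e^{48k}A^k\ \mathbb E\big[\sigma(\omega)\,q_h(a|s_h)\big].\tag{7}$$

We may assume that the left side is positive, so $\bar q_h(a|s_h)>1/(2A)$. Sum the positive parts of the log ratios along $\omega$ over the first $j-1$ blocks. By (6), this sum has mean at most $6k\sum_{r\ge1}A^{-r}\le12k/A$. By Markov's inequality, it is at most $48k$ on an event $F$ of probability at least $1-1/(4A)$.

Fewer than $k$ actions of $\omega$ lie in block $j$, where $\sigma$ is uniform. On $F$ we therefore have $\sigma(\omega)\ge e^{-48k}A^{-(k-1)}\pi^\circ(\omega)$. Moreover,
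$$\mathbb E[1_F\,q_h(a|s_h)]\ge\frac1{2A}-\frac1{4A}=\frac1{4A}.$$
This proves (7).

The law of $\omega$ under any policy $\pi$ has density $\pi(\omega)$ with respect to one measure that does not depend on $\pi$. Multiply (7) by $g_h(s_h,a)\ge0$, sum over $a$, and integrate against this measure. Definition 3.1 gives $\mathbb E^{\pi^\circ}g_h\le4e^{48k}A^k\delta$. Since $e^{48}\le2^{70}$,
$$\mathrm{Loss}(\pi^\circ)\le4HA^{71k}\delta\le\varepsilon/2.$$

**The output.** We have $\pi_h=\psi_\gamma(\hat q_h)$, where $\hat q_h$ averages $m$ i.i.d. rules with mean $\bar q_h$. By (4) and (5), $\mathbb E\,\mathrm{TV}(\pi_h(s),\pi_h^\circ(s))\le\gamma+2\sqrt{A/m}$ at every state. Coupling the two policies along a trajectory of $\pi^\circ$ gives
$$\mathbb E\,\mathrm{Loss}(\pi)\le\frac\varepsilon2+H^2\Big(\gamma+2\sqrt{A/m}\Big)\le\varepsilon.$$
Every output probability is at least $\gamma/A$. Bounding KL by the $\chi^2$ divergence,
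$$\mathbb E\,\mathrm{KL}(\pi_h(s)\|\pi_h'(s))\le\frac{16A}\gamma\,\mathbb E\|\hat q_h(s)-\hat q_h'(s)\|_1^2\le\frac{32A^2}{\gamma m}\le\kappa.\qquad∎$$

### A.3 Proof of Theorem 6.1

Set
$$T=\lceil\log_2(nH)\rceil+2,\qquad k=\Big\lfloor\frac H{25T}\Big\rfloor,\qquad N=nH^4.$$
Then $3\le T\le6\ell$. For sufficiently small $c$, the hypothesis gives
$$k\ge\frac H{300\ell}\ge10^5L,\qquad25Tk\le H\le30Tk,\qquad25T\le H\le e^L.$$
Let $\beta=\min\{1,\eta\sqrt{k/L}/160\}$ in case (a), and $\beta=1$ in case (b). Both claims follow if we find an instance on which the algorithm violates
$$\mathcal V\le\frac1{200}\quad\text{and}\quad\mathbb E\,\mathrm{Loss}\le\frac{\beta k}{1000}.\tag{8}$$
All distances in $[0,1]^T$ are in the maximum norm. The distance to the empty set is infinite.

#### Step 1: An exponentially long path

Divide $[0,1]$ into five zones:
$$I_1=[0,\tfrac15],\quad I_2=(\tfrac15,\tfrac25),\quad I_3=[\tfrac25,\tfrac35],\quad I_4=(\tfrac35,\tfrac45),\quad I_5=[\tfrac45,1].$$
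For $2\le b\le T$, define subsets of $[0,1]^T$ by
$$W_b^0=\{y:y_{b-1}\in I_1\cup I_5\},\qquad W_b^1=\{y:y_{b-1}\in I_3\}.$$
Call $y\in[0,1]^T$ *admissible* if $|y_b-a|\le1/10$ whenever $2\le b\le T$ and $y\in W_b^a$.

**Lemma A.1.** *Admissible vectors can be assigned positions in $\{1,\dots,2^{T+2}-3\}$ with the following properties. The position is the first one if $y_1\in I_1$ and the last one if $y_1\in I_5$. Vectors at distance less than $1/10$ have positions differing by at most one.*

*Proof.* We use induction on the dimension. In dimension one, take the index of the zone. In dimension $T>1$, the tail $(y_2,\dots,y_T)$ is admissible and has a position $p\in\{1,\dots,R\}$, where $R=2^{T+1}-3$. Assign positions as follows.

| Zone of $y_1$ | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ |
|---|---|---|---|---|---|
| Position of $y$ | $1$ | $1+p$ | $R+2$ | $2R+3-p$ | $2R+3$ |

Suppose $\|y-y'\|<1/10$. If $y_1$ and $y_1'$ share a zone, the claim follows from the table and the induction hypothesis. Otherwise their zones are consecutive, and we may assume that $y_1$ lies in the odd one.

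If $y_1\in I_1\cup I_5$, then $y_2\le1/10$. So $y_2'\in I_1$, and the tail of $y'$ has position $1$. If $y_1\in I_3$, then $y_2\ge9/10$. So $y_2'\in I_5$, and the tail of $y'$ has position $R$. In each case the table gives adjacent positions. ∎

#### Step 2: Encoding the position

**Lemma A.2.** *For $T<b\le25T$, there are sets $W_b^0,W_b^1$ of admissible vectors, at distance at least $1/10$ from each other, with the following property. If the positions of $y$ and $y'$ differ by at least two, then for at least $2T$ of these indices $b$, one vector lies in $W_b^0$ and the other in $W_b^1$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $2T$ contains at most an $e^{-T}$ fraction of $\{0,1\}^{8T}$. Since $e^T\ge2^{T+1}$, greedy selection gives words $w^j$, for $-1\le j\le2^{T+1}-2$, with pairwise distance at least $2T$.

Identify the $24T$ indices $b$ with pairs $(\rho,l)\in\{0,1,2\}\times\{1,\dots,8T\}$. Put an admissible vector of position $p$ in $W_{(\rho,l)}^a$ if $p\not\equiv\rho\pmod3$ and bit $l$ of $w^{\lfloor(p-\rho)/3\rfloor}$ equals $a$.

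Two positions that are not congruent to $\rho$ use the same word exactly when they differ by at most one. With Lemma A.1, this gives the separation of the sets. Given two positions that differ by at least two, choose $\rho$ congruent to neither. Their words differ in at least $2T$ bits. ∎

For all $2\le b\le25T$, define the penalty
$$f_b(y,a)=\big(1-40\operatorname{dist}(y,W_b^{1-a})\big)_+ .$$
It is $40$-Lipschitz in $y$. Since $W_b^0$ and $W_b^1$ are at least $1/10$ apart, some action always has zero penalty.

#### Step 3: The MDP

The MDP depends on a bias $x\in[0,1]$ and on fixed *pads* $\phi_h(i)\in\{0,1\}^{k+h-2}$, for $2\le h\le H$ and $1\le i\le N$.

The initial state is a string $z$ of $k$ independent Bernoulli$(x)$ bits. The first action is ignored, and every later action is appended to $z$. At each step $h\ge2$, a fresh uniform index $i\in\{1,\dots,N\}$ is drawn, and the state is
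$$s_h=(i,\ z\oplus\phi_h(i)).$$
For fixed pads the state determines $z$, so this is an MDP.

Cut the first $25Tk$ bits of the final string into blocks of length $k$. Block 1 is the initial state. Let $u\in[0,1]^T$ list the fractions of ones in the first $T$ blocks. An action $a$ in block $b\ge2$ earns $1-\beta f_b(u,a)$, which depends only on $a$ and on blocks completed before block $b$. All other actions earn $1$.

Consequently $V_h^\star=H-h+1$, and $g_h=\beta f_b(u,a)$ in block $b$. Only the initial distribution depends on $x$.

#### Step 4: Blind policies and the learners

For a policy $\pi$ and a step $h\ge2$, let
$$p_h(z)=\frac1N\sum_{i=1}^N\pi_h\big(1\mid i,\,z\oplus\phi_h(i)\big).$$
Let $\bar p_h$ be the average of $\pi_h(1|\cdot)$ over all states of step $h$. Call $\pi$ *blind* if $|p_h(z)-\bar p_h|\le1/k$ for all $h\ge2$ and all $z$. We complete roll-ins with uniform actions, so the definition applies to them too.

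Put $y_1=x$. For $2\le b\le25T$, let $y_b$ be the average of $\bar p_h$ over block $b$. The *profile* of $\pi$ is $y=(y_1,\dots,y_T)$.

Under a blind policy, the bit appended at step $h$ has conditional mean within $1/k$ of $\bar p_h$. The Azuma–Hoeffding inequality gives
$$P^\pi(\|u-y\|>t)\le2Te^{-kt^2/2}\qquad\text{for }t\ge2/k.\tag{9}$$

The *basic learner* plays one episode with the given roll-in. From the initial state and its own actions, it computes that episode's vector $u'$. For a step $h$ in block $b\ge2$, it answers as follows.

- In case (a), it returns $Q(s,a)=H-h+1-\beta f_b(u',a)$.
- In case (b), it returns a constant action $a$ that minimizes $\operatorname{dist}(u',W_b^a)$.

At other steps, it returns the constant $H-h+1$ or an arbitrary action, respectively.

For a blind roll-in and an independent trajectory with vector $u$, (9) gives $\|u-u'\|\le2t$ except with probability $4Te^{-kt^2/2}$.

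In case (a), take $t=2\sqrt{L/k}$. The error is at most $80\beta t\le\eta$, except with probability $4Te^{-2L}\le\delta$.

In case (b), take $t=1/80$. The chosen action has $\operatorname{dist}(u',W_b^{1-a})\ge1/20$. Its penalty at $u$ is therefore zero, except with probability $4Te^{-k/12800}\le\delta$.

The learner of the theorem uses the basic learner on blind roll-ins. On all other roll-ins it returns $Q_h^\star$ in case (a) and an optimal rule in case (b). It therefore satisfies Definition 3.1.

#### Step 5: Choosing the pads

Let $X=\{j/(2nk):0\le j\le2nk\}$. Draw all pads independently and uniformly, fix $x\in X$, and run the algorithm with the basic learner.

At most $n$ episodes are played, so at most $n$ indices occur at each step. Draw these indices in advance. Condition on them, on their pads, and on all randomness other than the remaining pads. This determines the run, including its at most $n$ roll-ins and its output. The remaining pads are still independent and uniform.

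For any one of these policies and any $(h,z)$, the difference $p_h(z)-\bar p_h$ is an average of $N$ terms, one per index. The indices drawn in advance contribute at most $n/N\le1/(2k)$ in absolute value. The other terms are independent and centered, and each lies in an interval of length one. By Hoeffding's inequality,
$$\Pr\big(|p_h(z)-\bar p_h|>1/k\big)\le2e^{-N/(2k^2)}\le2e^{-nH^2}.$$

There are at most $(2nk+1)(n+1)H4^H$ choices of $x$, policy, step and string. Since $H\ge10^5$, the sum of these probabilities is below $1/100$. We can therefore fix pads such that, for every $x\in X$, all roll-ins and the output are blind with probability at least $0.99$.

On that event, the run is unchanged if we use the learner of the theorem. We use these pads and that learner from now on, and suppose for contradiction that (8) holds for every $x\in X$.

#### Step 6: A consistent algorithm concentrates near one position

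Call a policy *good at $x$* if it is blind and has loss at most $\beta k/40$. By (8), Markov's inequality and Step 5, the output is good with probability at least $0.95$.

We first show that a good policy satisfies
$$y\in W_b^a\ \Longrightarrow\ |y_b-a|\le1/10\qquad(2\le b\le25T).\tag{10}$$
Suppose $y\in W_b^a$. By (9), $\|u-y\|\le1/160$ with probability at least $2/3$, and on that event $f_b(u,1-a)\ge3/4$. Hence $\mathbb Ef_b(u,1-a)\ge1/2$. This penalty is determined before block $b$ begins. If $|y_b-a|>1/10$, then for every past, the expected number of plays of $1-a$ in block $b$ exceeds $k/10-1\ge k/20$. The loss would then exceed $\beta k/40$. This proves (10).

In particular, the profile of a good policy is admissible, so it has a position.

Now let $\pi,\pi'$ be good policies whose positions differ by at least two. By Lemma A.2 and (10), at least $2T$ blocks have $|y_b-y_b'|\ge4/5$. Under any third policy $\pi''$, the current index $i$ is uniform given $z$. Pinsker's and Jensen's inequalities give
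$$\mathbb E_{s\sim d_h^{\pi''}}\mathrm{KL}(\pi_h(s)\|\pi_h'(s))\ge2\min_z\big(p_h(z)-p_h'(z)\big)^2\ge2\Big(|\bar p_h-\bar p_h'|-\frac2k\Big)_+^2 .$$
By convexity, the average of the right side over each of these blocks is at least $2(4/5-2/k)^2\ge1$. The average divergence over the episode is therefore at least $2Tk/H\ge1/15$.

By (8), two independent outputs form such a pair with probability at most $15/200$. Thus, with probability at least $0.8$, both are good and their positions differ by at most one. Fixing a suitable second output gives an integer $r(x)$ such that
$$\Pr\nolimits_x(\pi\in G_x)\ge0.8,$$
where $G_x$ is the set of policies that are good at $x$ and have position within one of $r(x)$.

#### Step 7: The position cannot traverse the path

Let $x,x'$ be consecutive points of $X$. A run uses at most $nk$ initial bits, and nothing else in the MDP or the learner depends on the bias. Coupling these bits shows that the two output laws are within total variation distance $nk|x-x'|=1/2$. Hence $\Pr_{x'}(\pi\in G_x)\ge0.3$, and some policy belongs to $G_x\cap G_{x'}$.

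The profiles of this policy at $x$ and $x'$ are both admissible. They differ only in the first coordinate, by less than $1/10$. Lemma A.1 gives $|r(x)-r(x')|\le3$.

The same lemma gives $r(0)\le2$ and $r(1)\ge2^{T+2}-4$. Summing over the $2nk$ consecutive pairs,
$$2^{T+2}-6\le6nk.$$
This contradicts $2^{T+2}\ge16nH$. So (8) fails for some $x\in X$. Substituting $k\ge H/(300\ell)$ and the value of $\beta$, and decreasing $c$ if necessary, proves (a) and (b). ∎

### A.4 The hard family is easy with a shared seed

Let $4\delta\le\rho<1$. The replicable mean estimator of Impagliazzo et al. (2022) uses $O(L/\rho^2)$ Bernoulli$(x)$ samples and returns $\hat x\in[0,1]$ within $1/80$ of $x$, except with probability $\delta$. Two runs with a common seed and independent samples return the same $\hat x$ with probability at least $1-\rho$. Initial states supply these samples.

Put $y_1=\hat x$. For $b=2,\dots,25T$ in order, let $y_b\in\{0,1\}$ be the action $a$ that minimizes $\operatorname{dist}(y,W_b^a)$, with a fixed rule for ties. This distance depends only on coordinates already chosen. Output the policy that plays $y_b$ throughout block $b$ and plays $0$ at all other steps.

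This policy is a function of $\hat x$, so it is replicable. It has $\|u-y\|=|u_1-\hat x|\le1/40$ except with probability $2\delta$, and on that event all its penalties vanish. Its expected loss is therefore at most $2H\delta$, for every bias and every choice of pads. ∎
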